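\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\vcg}{\mathsf{VCG}}
\newcommand{\fee}{\mathsf{Fee}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Prior-Independent Auctions for\\ Heterogeneous Multi-Dimensional Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study truthful, prior-independent revenue maximization for independent, non-identical, multi-dimensional bidders under an arbitrary downward-closed feasibility constraint. We assume that each valuation is subadditive in a collection of independent regular attributes. This covers subadditive valuations over independent regular items, hypergraph valuations with independent regular weights, and arbitrary valuations whose largest value has a monotone hazard rate.

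Let $k$ be the largest possible number of winners. For every $\tau\ge1$, we show that VCG with a random entry fee either earns $\tau$ times the revenue of VCG, or approximates the optimal Bayesian mechanism within a factor $\ln(k\tau)+O(\ln\ln(k\tau))$. The number of items and the extent of complementarity play no further role. Guruganesh, Mehta, Wang and Wang introduced guarantees of this form and proved them for single-parameter bidders and identical items.

We also identify a measure of heterogeneity that determines the loss. Consider the priors on which removing any one bidder lowers the optimal revenue by a factor of at most $h\ge2$. In every such environment with at least two bidders, the best truthful prior-independent approximation ratio on these priors is $(1+o(1))\ln(kh)$ as $kh\to\infty$. Finally, we characterize, up to absolute constants, the ratios that one mechanism can achieve for all $h$ at once.
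\end{abstract}

\section{Introduction}

A seller who wants to maximize welfare can run the VCG mechanism, whatever is for sale and whoever the bidders are. A seller who wants revenue has no comparable tool. For one item, the optimal auction is tailored to the bidders' value distributions \cite{Mye81}. For several items, the known simple approximations also take their prices from these distributions \cite{BILW14,RW15,CZ17}.

Prior-independent mechanism design \cite{DRY15} asks for one mechanism that competes, on every prior in a class, with the optimal mechanism for that prior. Most positive results use one bidder's report as a sample of another bidder's value, so they need identically distributed bidders. Without this assumption no truthful mechanism has a bounded approximation ratio, even for one item and two bidders with deterministic values.

Guruganesh, Mehta, Wang and Wang \cite{GMWW22} found a guarantee that survives heterogeneity. For one item and independent regular bidders, their auction either earns an $\Omega(1/\ln\tau)$ fraction of the optimal revenue, or earns $\tau$ times the revenue of the second-price auction. For $k$ identical items, their approximation ratio is $O(\ln(k\tau)\ln k)$. They asked whether the loss in $k$ can be made constant, and how prior-independent mechanisms for heterogeneous bidders should be ranked. They also pointed out the lack of a formal measure of heterogeneity.

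In the markets that motivate this question, such as advertising, bidders differ in what they want as well as in how much they would pay. Selling each item separately does not give the guarantee there. Take $m$ items and two additive bidders. The first has independent equal-revenue values on $[1,m]$, and the second values each item at $1$. VCG earns $m$, separate sales earn at most $2m$, and the optimum is $\Omega(m\ln m)$ (see \cite{HN17}). In this paper we determine what can be guaranteed in multi-dimensional markets, and we answer the questions of \cite{GMWW22} in that generality.

\subsection{Our Results and Techniques}

\subsubsection*{Metric and Benchmarks}

An environment specifies which outcomes are feasible. We require it to be downward-closed, meaning that any bidder's allocation can be withheld, and we write $k$ for the largest number of bidders that can be served together. In a combinatorial auction with $n$ bidders and $m$ items, $k=\min(n,m)$.

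Our positive results hold for \emph{attribute-regular} priors (Definition~\ref{def:prior}). Bidders are independent, and each valuation is built subadditively from independent attributes. An attribute is either a fixed valuation multiplied by a regular random variable, or an arbitrary random valuation whose largest value has a monotone hazard rate (MHR). Attributes need not be items, so items can be complements.

We use three quantities.
\begin{itemize}
\item \textbf{The optimal revenue} $\opt$ is that of the best randomized, Bayesian incentive-compatible mechanism that knows the prior.
\item \textbf{The runner-up welfare} $Z$ is the optimal welfare after deleting the bidder whose absence hurts most. For one item it is the second-highest value. It is always at least the VCG revenue, and it stays meaningful when VCG earns nothing.
\item \textbf{Dominance.} A prior has dominance at most $h$ if deleting any one bidder lowers $\opt$ by a factor of at most $h$. This is our measure of heterogeneity.
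\end{itemize}

\subsubsection*{Main results}

Our main result (Theorem~\ref{thm:main}) is a single guarantee for all of these environments.

\begin{theorem*}[Informal]
For every downward-closed environment with at most $k$ winners and every $\tau\ge1$, there is a universally truthful prior-independent mechanism whose revenue on every attribute-regular prior is at least
\[
\min\left(\frac{\opt}{\ln(k\tau)+O(\ln\ln(k\tau))},\ \tau\cdot\E[Z]\right).
\]
In particular, the same holds with the VCG revenue in place of $\E[Z]$.
\end{theorem*}

In the two-bidder example above, the ratio is constant for constant $\tau$, however many items there are. For $k$ identical items, the theorem removes a factor $\ln k$ from the bound of \cite{GMWW22}, and Theorem~\ref{thm:lowervcg} shows that the remaining dependence on $k$ is necessary.

In terms of dominance, the guarantee becomes an ordinary approximation ratio. It is tight in each environment separately (Corollary~\ref{cor:dom} and Theorem~\ref{thm:lower}).

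\begin{theorem*}[Informal]
Fix a downward-closed environment with at least two bidders, and let $h\ge2$. The best ratio of a truthful prior-independent mechanism on attribute-regular priors of dominance at most $h$ is $\ln(kh)\pm O(\ln\ln(kh))$.
\end{theorem*}

To leading order, then, ignorance of the prior costs the same in a combinatorial auction with complements as in an auction of $k$ identical items.

A seller may not know $h$. It is then natural to rank mechanisms by the function that maps $h$ to their ratio. Section~\ref{sec:rank} finds all achievable functions.

\begin{theorem*}[Informal]
In the same setting, let $\beta$ be nondecreasing. One truthful prior-independent mechanism can have ratio $O(\beta(h))$ for all $h\ge2$ if and only if
\[
\frac{\ln(2k)}{\beta(2)}+\int_2^\infty\frac{\dd h}{h\,\beta(h)}=O(1).
\]
When this holds, VCG with a random entry fee does so.
\end{theorem*}

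These mechanisms maximize welfare exactly, which can be computationally hard. Section~\ref{sec:blackbox} replaces VCG by any universally truthful $\gamma$-approximation to welfare with nonnegative payments, and obtains the ratio $O(\gamma\ln(2\gamma k\tau))$. Section~\ref{sec:imposs} shows that regularity of each bidder's largest value would not be a sufficient assumption on its own.

\subsubsection*{Techniques}

The mechanism runs VCG and adds to each price a random multiple of the welfare that the other bidders could achieve alone. This construction is due to Micali and Valiant \cite{MV08}. We let the multiplier range up to a large number $\Lambda$, as the thresholds of \cite{GMWW22} do. On each profile, the revenue is a logarithmic fraction of $\min(W,\Lambda Z)$, where $W$ is the optimal welfare.

Our contribution is the distributional analysis, which has two parts. The first bounds $\opt$. There is no virtual-value formula to use, and $\E[W]$ can be infinite. We prove in Theorem~\ref{thm:trunc} that
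\[
(1-\eps)\cdot\opt\le\E\big[\min\big(W,\ O(\eps^{-2})\cdot\mathrm{median}(W)\big)\big].
\]
The proof uses a core--tail decomposition. Such decompositions usually lose a constant factor. Here the loss vanishes, because the revenue from a rare large attribute is matched by that attribute's own contribution to the truncated welfare.

The second part passes from the expectation of a minimum to the minimum of two expectations. If $\Lambda Z$ is rarely below the truncation level, the first part suffices. Otherwise we find one fixed bidder who accounts for most of the welfare with constant probability. The welfare of the others is independent of this bidder, and it controls $\E[Z]$. Both parts rest on one lemma: the truncated mean of the welfare grows at most logarithmically in the truncation level.

\subsection{Related Work}

Prior-independent auctions for identically distributed single-parameter bidders go back to \cite{BK96,DRY15}, and tight bounds for two bidders are in \cite{AB20,HJL20}. Multi-dimensional results are known for unit-demand bidders \cite{DHKN11,RTY12}, additive bidders \cite{GK16} and more general complement-free bidders \cite{CD17}. Huang \cite{Hua26} recently showed that, for one additive bidder with independent regular items, a grand-bundle auction with one more such bidder matches the optimal revenue. These results use several bidders with the same distribution. Under that assumption they can reach constant ratios, which we do not improve. To our knowledge, \cite{GMWW22} is the state of the art for guarantees against the optimal revenue without it.

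A second line of work is prior-free. The closest paper is \cite{MV08}, which earns an $\Omega(1/\log\min(n,m))$ fraction of $Z$ in unrestricted combinatorial auctions and proves a nearly matching bound. Its benchmark discards the strongest bidder, whereas $\opt$ does not. Random prices on a geometric scale also appear in \cite{BBM08}. Our lower bounds use the equal-revenue averaging argument of \cite{GHKSW06}. The integral test in Section~\ref{sec:rank} has a prior-free precursor in \cite{LTY06}.

A third line approximates $\opt$ when the prior is known. We borrow from it the core--tail decomposition \cite{LY13,BILW14}, the split according to a bidder's largest coordinate \cite{HN17,CDW16,CZ17}, and the idea of discounting prices to absorb a small error in incentives (see \cite{BBHM08}). Our model extends subadditivity over independent items \cite{RW15} from items to attributes. Cai and Daskalakis \cite{CD11} proved truncation theorems for pricing a unit-demand buyer with regular or MHR values, and Theorem~\ref{thm:trunc} is in the same spirit. The stopping-time argument in Lemma~\ref{lem:growth} is that of Hoffmann-J{\o}rgensen \cite{HJ74}.

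\section{Preliminaries}

There are $n\ge2$ bidders with quasi-linear utilities. Bidder $i$ has a finite set $X_i$ of allocations, consisting of the empty allocation $\emptyset$ and at least one other. An \emph{environment} is a set $\mathcal X\subseteq\prod_iX_i$ of feasible outcomes in which each element of each $X_i$ occurs. Environments are always \emph{downward-closed}: replacing a coordinate by $\emptyset$ preserves feasibility. We write $k$ for the largest number of nonempty coordinates in a feasible outcome.

A valuation is a function $v_i:X_i\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. Define
\[
W=\max_{x\in\mathcal X}\sum_iv_i(x_i),\qquad
W_{-i}=\max_{x\in\mathcal X}\sum_{i'\ne i}v_{i'}(x_{i'}),\qquad
Z=\min_iW_{-i},\qquad
Y_i=\max_{x\in X_i}v_i(x).
\]
VCG picks an optimal outcome $x$ and charges bidder $i$ the price $W_{-i}-\sum_{i'\ne i}v_{i'}(x_{i'})$, which lies in $[0,v_i(x_i)]$. The other bidders pay at most their values, so the total payment is at most $W_{-i}$ for every $i$. Hence the expected revenue satisfies $\vcg\le\E[Z]$.

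A mechanism is \emph{truthful} if, for all reports of the others, reporting the true valuation maximizes a bidder's expected utility and makes it nonnegative. It is \emph{universally truthful} if it is a distribution over deterministic truthful mechanisms. Our mechanisms are universally truthful, and our lower bounds apply to all truthful mechanisms. A \emph{prior-independent} mechanism may depend on the environment but not on the distribution of valuations.

Given a prior, $\opt$ is the supremum of the expected revenue over Bayesian incentive-compatible (BIC), interim individually rational mechanisms. We write $\opt_{-i}$ for the same quantity without bidder $i$. The prior has \emph{dominance at most $h$} if $\opt\le h\cdot\min_i\opt_{-i}$. The constants $c_0,c_1,\dots$ and those hidden by $O(\cdot)$ are absolute.

\subsection{Regularity}

A nonnegative random variable $V$ with distribution function $F$ is \emph{regular} if its revenue curve $q\mapsto qF^{-1}(1-q)$ is concave on $(0,1)$. It is \emph{MHR} if $s\mapsto-\ln\Pr[V\ge s]$ is convex on $[0,\infty)$. Constants are MHR, and MHR variables are regular. The \emph{equal-revenue distribution on $[1,H]$}, given by $\Pr[V\ge s]=1/s$ for $1\le s\le H$, is regular and has mean $1+\ln H$.

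\begin{definition}[Attribute-Regular Priors]\label{def:prior}
Each bidder $i$ has a finite set $J_i$ of attributes, and these sets are disjoint. Each attribute $j$ has a random type $t_j$, and all types are mutually independent. For each $A\subseteq J_i$, the types $(t_j)_{j\in A}$ determine a valuation $v_i^A$. The bidder's valuation is $v_i=v_i^{J_i}$. We require $v_i^\emptyset=0$ and, pointwise,
\[
v_i^A\le v_i^{A\cup B}\le v_i^A+v_i^B\qquad\text{for all }A,B\subseteq J_i.
\]
For $j\in J_i$, let $V_j=\max_xv_i^{\{j\}}(x)$. Each attribute must satisfy one of the following:
\begin{enumerate}
\item[(a)] $V_j$ is regular, and $v_i^{\{j\}}=V_j\cdot a_j$ for a fixed function $a_j:X_i\to[0,1]$.
\item[(b)] $V_j$ is MHR.
\end{enumerate}
\end{definition}

The attributes are used only in the analysis, and the seller need not know them. The definition covers the following kinds of bidders, in any combination.
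\begin{itemize}
\item Regular single-parameter bidders, with one attribute each.
\item Bidders who are subadditive over independent items \cite{RW15} and have regular single-item values. The attributes are the items, and $v^A(S)=v(S\cap A)$. This includes additive, unit-demand and XOS bidders.
\item Hypergraph valuations $v(S)=\sum_{Q\subseteq S}\theta_Q$ with independent regular weights $\theta_Q$ (see \cite{EFFTW17}). The attributes are the hyperedges $Q$, which may have any size. More generally, any sum $\sum_j\theta_ja_j(x)$ of fixed valuations with independent regular weights qualifies, so item values can be correlated.
\item Any random valuation for which $Y_i$ is MHR, with one attribute of kind (b).
\end{itemize}

For a set $A$ of attributes, let $W(A)=\max_{x\in\mathcal X}\sum_iv_i^{A\cap J_i}(x_i)$. This set function is monotone and subadditive, $W(A)$ depends only on the types in $A$, and $W(\{j\})=V_j$. The quantities $W$, $W_{-i}$ and $Y_i$ are all of this form.

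We use regularity only through the following known inequality. It is the inscribed triangle property of \cite{HR14}, called quasi-regularity in \cite{FJ24}.

\begin{lemma}\label{lem:odds}
If $V$ is regular, $0<b\le s$ and $\Pr[V\le b]>0$, then
\[
s\cdot\Pr[V>s]\le b\cdot\frac{\Pr[V>b]}{\Pr[V\le b]}.
\]
\end{lemma}
\begin{proof}
Let $q_s=\Pr[V>s]$ and $q_b=\Pr[V>b]$, and assume $q_s>0$. The revenue curve $R$ is concave and nonnegative, so $R(q)/(1-q)$ is nondecreasing. We have $R(q_b)\le bq_b$ and, by continuity of $R$, $R(q_s)\ge sq_s$. Thus $sq_s\le R(q_s)/(1-q_s)\le bq_b/(1-q_b)$.
\end{proof}

\subsection{The Entry-Fee Mechanisms}

Start from a deterministic truthful mechanism with nonnegative payments. On the reported profile it offers bidder $i$ an allocation of value $w_i$ at a price $p_i\le w_i$. Let the \emph{scale} $R_i\ge0$ be any function of the other bidders' reports. Fix a \emph{range} $[\lambda_0,\lambda_1]$ with $0<\lambda_0<\lambda_1$, and let $L=\ln(\lambda_1/\lambda_0)$.

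The entry-fee mechanism draws a multiplier $\lambda$. It equals $0$ with probability $\frac1{L+1}$, and the remaining mass has density $\frac1{(L+1)\lambda}$ on $[\lambda_0,\lambda_1]$. If $p_i+\lambda R_i\le w_i$, bidder $i$ receives the allocation and pays $p_i+\lambda R_i$. Otherwise bidder $i$ receives $\emptyset$ and pays nothing. The outcome is feasible by downward closure.

\begin{lemma}\label{lem:fee}
The entry-fee mechanism is universally truthful. On every profile, its expected revenue is at least
\[
\frac1{L+1}\sum_i\big(\min(w_i,\lambda_1R_i)-\lambda_0R_i\big)^+.
\]
\end{lemma}
\begin{proof}
Fix $\lambda$, and let $u_i=w_i-p_i$ under the true report. The true report gives utility $(u_i-\lambda R_i)^+$. Any other report gives either $0$, or its utility in the original mechanism minus $\lambda R_i$. The latter is at most $u_i-\lambda R_i$.

The event $\lambda=0$ collects $p_i/(L+1)$ from bidder $i$. The fees collect
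\[
\frac1{L+1}\int_{\lambda_0}^{\lambda_1}R_i\cdot\one[\lambda R_i\le u_i]\dd\lambda=\frac{(\min(u_i,\lambda_1R_i)-\lambda_0R_i)^+}{L+1}.
\]
Adding the two and using $w_i=p_i+u_i$ with $p_i\ge0$ gives the bound.
\end{proof}

\section{An Impossibility Result}\label{sec:imposs}

Regularity and randomization are both needed already for one item \cite[Section~3]{GMWW22}. With several items, one might hope to merge conditions (a) and (b) and ask only that $V_j$ be regular. This is not possible.

Here and in Section~\ref{sec:lower} we use a consequence of \cite{Mye81}. Suppose a bidder has valuation $\theta\cdot a$, where $a\le1$ is fixed and $\theta$ is equal-revenue on $[1,H]$. For any fixed reports of the others, a truthful mechanism collects at most $\max_ss\Pr[\theta\ge s]=1$ from this bidder in expectation.

\begin{theorem}\label{thm:imposs}
For every $\beta\ge1$ and $\tau>2$, there is an environment with two bidders and $k=1$ in which no truthful prior-independent mechanism earns $\min(\opt/\beta,\ \tau\cdot\vcg)$ on all independent priors with $Y_1$ and $Y_2$ regular.
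\end{theorem}
\begin{proof}
There are $m>4\beta$ items, indexed modulo $m$, and at most one can be sold. Bidder $2$ values every item at $1$. In instance $z\in\{0,\dots,m-1\}$, bidder $1$ draws $V$ from the equal-revenue distribution on $[1,2^m]$, values item $z+\lfloor\log_2V\rfloor$ at $V$, and values the other items at $0$.

In every instance $\vcg=1$. Offering bidder $1$ item $z+j$ at price $2^j$, for $0\le j<m$, shows that $\opt\ge m/2$. So the benchmark exceeds $2$.

Now draw $z$ uniformly. The item that bidder $1$ wants is then independent of $V$. Conditioned on this item, bidder $1$ pays at most $1$ in expectation. Bidder $2$ also pays at most $1$. Hence the revenue is at most $2$ in some instance.
\end{proof}

\section{Main Result: Downward-Closed Environments}\label{sec:main}

\begin{definition}[VCG with Random Entry Fees]
For $\eps\in(0,\frac12)$ and $\Lambda\ge1$, $\fee(\eps,\Lambda)$ is the entry-fee mechanism built on VCG with scales $R_i=W_{-i}$ and range $[\eps/k,\Lambda]$. The same symbol denotes its expected revenue.
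\end{definition}

\begin{theorem}\label{thm:main}
Let $\tau\ge1$ and $\ell=3+\ln(k\tau)$. There are $\eps$, $\Lambda$ and $\beta=\ln(k\tau)+O(\ln\ell)$, depending only on $k$ and $\tau$, such that in every environment with at most $k$ winners and for every attribute-regular prior,
\[
\fee(\eps,\Lambda)\ \ge\ \min\left(\frac{\opt}{\beta},\ \tau\cdot\E[Z]\right)\ \ge\ \min\left(\frac{\opt}{\beta},\ \tau\cdot\vcg\right).
\]
\end{theorem}

\begin{corollary}\label{cor:dom}
For every $h\ge1$, there are $\eps$, $\Lambda$ and $\beta=\ln(kh)+O(\ln(3+\ln(kh)))$, depending only on $k$ and $h$, such that $\fee(\eps,\Lambda)\ge\opt/\beta$ for every attribute-regular prior of dominance at most $h$.
\end{corollary}

We begin with the revenue on a fixed profile.

\begin{lemma}\label{lem:pointwise}
Let $L=\ln(k\Lambda/\eps)$. On every profile, $\fee(\eps,\Lambda)$ earns at least $\frac{1-\eps}{L+1}\min(W,\Lambda Z)$ in expectation.
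\end{lemma}
\begin{proof}
Consider the sum in Lemma~\ref{lem:fee}. If $w_i\le\Lambda W_{-i}$ for all $i$, the terms of the at most $k$ winners add up to at least $W-k\cdot\frac\eps kW$. Otherwise some term equals $(\Lambda-\eps/k)W_{-i}\ge(1-\eps)\Lambda Z$.
\end{proof}

It remains to bound $\E[\min(W,\Lambda Z)]$ from below. Until Section~\ref{sec:lower}, the prior is attribute-regular.

\subsection{The Growth of Truncated Welfare}

For a nonnegative random variable $U$, write $\phi_U(s)=\E[\min(U,s)]$. This function is nondecreasing and concave, $\phi_U(0)=0$, and $s\Pr[U\ge s]\le\phi_U(s)\le s$.

\begin{lemma}\label{lem:growth}
Let $A$ be a fixed set of attributes and $U=W(A)$. Let $b>0$, and suppose $p=\Pr[U>b]<1$.
\begin{enumerate}
\item For $s\ge b$, we have $s\sum_{j\in A}\Pr[V_j>s]\le\frac{bp}{1-p}$.
\item There is a random integer $N\ge0$, with $\Pr[N\ge r]\le p^r$ for all integers $r\ge1$, such that
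\[
W(\{j\in A:V_j\le b\})\le\min(U,b)+2bN.
\]
\item For $s\ge b$, we have $\phi_U(s)\le\frac{4+\ln(s/b)}{1-p}\cdot\phi_U(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\omega_j=\Pr[V_j>b]/\Pr[V_j\le b]$. By independence and $U\ge\max_{j\in A}V_j$,
\[
\sum_{j\in A}\omega_j\le\prod_{j\in A}(1+\omega_j)-1=\frac1{\Pr[V_j\le b\text{ for all }j\in A]}-1\le\frac p{1-p}.
\]
Statement 1 now follows from Lemma~\ref{lem:odds}.

For Statement 2, reveal the attributes of $A$ in a fixed order and skip those with $V_j>b$. Add the others to a current block $B$. As soon as $W(B)>b$, close the block and start a new one. Let $N$ be the number of closed blocks. By subadditivity, each closed block has welfare at most $2b$. The last, unclosed block has welfare at most $\min(U,b)$. Subadditivity then gives the displayed inequality. When a block closes, the unrevealed types are independent of the history. Another block can close only if the unrevealed attributes have welfare above $b$, which has probability at most $p$ by monotonicity. Hence $\Pr[N\ge r]\le p^r$.

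For Statement 3, subadditivity and Statement 2 give
\[
\min(U,s)\le\min(U,b)+2bN+\sum_{j\in A}\min(V_j,s)\cdot\one[V_j>b].
\]
We have $\E[N]\le p/(1-p)$. By Statement 1, the last sum has expectation
\[
b\sum_{j\in A}\Pr[V_j>b]+\int_b^s\sum_{j\in A}\Pr[V_j>y]\dd y\le\frac{bp}{1-p}\big(1+\ln(s/b)\big).
\]
So $\phi_U(s)\le\phi_U(b)+\frac{bp}{1-p}(3+\ln(s/b))$, and we finish with $bp\le\phi_U(b)$.
\end{proof}

From now on, $M$ is a median of $W$, so that $\Pr[W\le M]\ge\frac12$ and $\Pr[W\ge M]\ge\frac12$. If $M=0$, Statement 3 with $b\to0$ shows that $W=0$ almost surely, and all our claims are trivial. We therefore assume $M>0$.

\subsection{An Upper Bound for \texorpdfstring{$\opt$}{OPT}}

\begin{theorem}\label{thm:trunc}
There is a constant $c_0\ge1$ such that, for every environment, every attribute-regular prior and every $\eps\in(0,\frac12]$,
\[
(1-\eps)\cdot\opt\le\E\big[\min\big(W,\ c_0M/\eps^2\big)\big].
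\]
In particular, $\opt\le8c_0M$.
\end{theorem}
\begin{proof}
Let $\eta\in(0,\frac14]$ and $T=M/\eta^2$. We show that $\opt\le(1+O(\eta))\,\phi_W(3T)$. The theorem follows by taking $\eta$ to be a small constant multiple of $\eps$.

Call attribute $j$ \emph{large} if $V_j>T$. Let $q_j=\Pr[V_j>T]$ and $q=\sum_jq_j$. Lemma~\ref{lem:growth}(1) with $b=M$ gives $q\le\eta^2$. Lemma~\ref{lem:odds} gives
\begin{equation}\label{eq:tail}
s\Pr[V_j>s]\le\frac{Tq_j}{1-q}\qquad\text{for }s\ge T.
\end{equation}
Taking limits from the left, the same bound holds for $s\Pr[V_j\ge s]$ when $s>T$.

Let $C=W(\{j:V_j\le T\})$ be the \emph{core welfare}, a bounded random variable. When $j$ is large, $C$ equals the core welfare of the attributes other than $j$. That quantity is independent of $t_j$ and never exceeds $C$. Therefore
\begin{equation}\label{eq:core}
\E\big[C\cdot\one[V_j>T]\big]\le q_j\E[C].
\end{equation}

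Fix a BIC, interim individually rational mechanism. Let $P_i(t)$ be the interim payment of bidder $i$ with type vector $t$. For $j\in J_i$, let $G_j=W(J_i\setminus\{j\})$, so that $v_i^{\{j\}}\le v_i\le v_i^{\{j\}}+G_j$.

\medskip\noindent\textbf{Step (1): charging a payment to one attribute.} We claim that for every $j\in J_i$ there is a function $\psi_j\ge0$ with
\begin{equation}\label{eq:psi}
P_i(t)\le\psi_j(V_j)+\frac{G_j}\eta\ \text{ for all }t,\qquad
\E\big[\psi_j(V_j)\one[V_j>T]\big]\le(1+O(\eta))\,Tq_j.
\end{equation}

Suppose $j$ is of kind (b), and take $\psi_j(z)=z$. Individual rationality gives $P_i(t)\le V_j+G_j$. Since $\Pr[V_j>M]\le\frac12$, the hazard rate of $V_j$ beyond $M$ is at least $(\ln2)/M$. So $\E[V_j\one[V_j>T]]\le q_j(T+M/\ln2)$, as required.

Suppose $j$ is of kind (a). Let $\alpha(t)\in[0,1]$ be the interim expectation of $a_j(x_i)$ when bidder $i$ reports $t$. For $z\ge0$, define
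\[
g(z)=\max\Big(0,\ \sup_{t'}\big(z\alpha(t')-P_i(t')\big)\Big).
\]
By reporting $t'$, type $t$ would get utility at least $V_j\alpha(t')-P_i(t')$. Incentive compatibility and individual rationality therefore give
\[
g(V_j)\le V_j\alpha(t)+G_j-P_i(t).
\]
In particular $g$ is finite. The definition of $g$ also gives
\[
V_j\alpha(t)\le(1-\eta)\,g\Big(\frac{V_j}{1-\eta}\Big)+(1-\eta)P_i(t).
\]
Adding the last two inequalities,
\[
\eta P_i(t)\le(1-\eta)\,g\Big(\frac{V_j}{1-\eta}\Big)-g(V_j)+G_j.
\]
The function $g$ is convex with slopes in $[0,1]$. Hence $g(z)=g(0)+\int(z-y)^+\dd\mu(y)$, where $g(0)\ge0$ and $\mu$ is a measure on $[0,\infty)$ of mass at most $1$. Define $\psi_j(z)=\int y\cdot\one[z>(1-\eta)y]\dd\mu(y)$. Then
\[
(1-\eta)\,g\Big(\frac z{1-\eta}\Big)-g(z)\le\int\big((z-(1-\eta)y)^+-(z-y)^+\big)\dd\mu(y)\le\eta\,\psi_j(z),
\]
which proves the first half of \eqref{eq:psi}. The second half follows from \eqref{eq:tail}:
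\[
\E\big[\psi_j(V_j)\one[V_j>T]\big]=\int y\Pr\big[V_j>\max(T,(1-\eta)y)\big]\dd\mu(y)\le\frac{Tq_j}{(1-\eta)(1-q)}.
\]

\medskip\noindent\textbf{Step (2): summing the payments.} By interim individual rationality, the expected payments of bidders with no large attribute are at most the expected value these bidders receive. This is at most $\E[C]$.

For $j\in J_i$, let $\mathcal E_j$ be the event that $j$ is large and has the largest $V_j$ in $J_i$, with ties broken in a fixed order. If bidder $i$ has a large attribute, exactly one of these events occurs. On $\mathcal E_j$, subadditivity gives
\[
G_j\le C+\sum_{f\in J_i\setminus\{j\}}V_f\cdot\one[T<V_f\le V_j].
\]
Conditioning on $V_f$ and using \eqref{eq:tail}, the term indexed by $f$ has expectation at most $q_f\cdot Tq_j/(1-q)$. Together with \eqref{eq:core},
\[
\sum_j\E\big[G_j\one[\mathcal E_j]\big]\le q\,\E[C]+\frac{Tq^2}{1-q}\le\eta^2\big(\E[C]+2Tq\big).
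\]
We now apply \eqref{eq:psi} on each $\mathcal E_j$ and take the supremum over mechanisms. This yields
\begin{equation}\label{eq:optbound}
\opt\le(1+O(\eta))\big(\E[C]+Tq\big).
\end{equation}

\medskip\noindent\textbf{Step (3): comparing with truncated welfare.} Let $\mathcal B$ be the event that some attribute is large. By independence, $\Pr[\mathcal B]\ge q-q^2/2$. On $\mathcal B$ we have $W>T$, and outside $\mathcal B$ we have $W=C$. Using \eqref{eq:core} again,
\begin{align*}
\phi_W(3T)&\ge\E[C]-\E\big[C\one[\mathcal B]\big]-\E[(C-3T)^+]+T\Pr[\mathcal B]\\
&\ge(1-q)\big(\E[C]+Tq\big)-\E[(C-3T)^+].
\end{align*}
Let $p=\Pr[W>T]\le\frac12$. Lemma~\ref{lem:growth}(3) with $b=M$ gives $p\le\phi_W(T)/T\le2\eta^2(4+\ln\eta^{-2})=O(\eta)$. Lemma~\ref{lem:growth}(2) with $b=T$ gives $C\le T+2TN$, so
\[
\E[(C-3T)^+]\le2T\,\E[(N-1)^+]\le\frac{2Tp^2}{1-p}\le4p\,\phi_W(3T).
\]
Hence $\E[C]+Tq\le(1+O(\eta))\,\phi_W(3T)$. With \eqref{eq:optbound}, this completes the proof.
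\end{proof}

\subsection{Bounding the Runner-Up Welfare}

The bidder deleted in $Z$ depends on the realized valuations. The next two lemmas let us delete a fixed bidder instead.

\begin{lemma}\label{lem:fixed}
If $\Pr[Z\le b]\ge\delta>0$, then some bidder $d$ satisfies $\Pr[W_{-d}\le2b]\ge\delta^2/4$.
\end{lemma}
\begin{proof}
Let $I$ be the least index with $W_{-I}=Z$, and let the index $d$ be a median of $I$ conditioned on $Z\le b$. With probability at least $\delta/2$, we have $Z\le b$ and $I\ge d$. In that case bidders $1,\dots,d-1$ alone have welfare at most $b$. Likewise, bidders $d+1,\dots,n$ alone have welfare at most $b$ with probability at least $\delta/2$. These two welfares are independent, and their sum is at least $W_{-d}$.
\end{proof}

\begin{lemma}\label{lem:Z}
For every bidder $d$, we have $\E[Z]\le210\cdot\E[\min(W_{-d},M)]$.
\end{lemma}
\begin{proof}
Let $U=W_{-d}$, and reorder the bidders so that $d$ comes first. Suppose $Z>2s$. Let $i$ be the first index such that bidders $1,\dots,i$ have welfare above $s$. Since $W_{-i}>2s$, bidders $i+1,\dots,n$ also have welfare above $s$. For each fixed $i$, the welfare of these later bidders is at most $U$ and is independent of the first $i$ bidders. Summing over $i$,
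\[
\Pr[Z>2s]\le\Pr[W>s]\cdot\Pr[U>s].
\]
Both $W$ and $U$ are at most $M$ with probability at least $\frac12$. So for $s\ge M$, Lemma~\ref{lem:growth}(3) gives
\[
\Pr[W>s]\le\frac{2M(4+\ln(s/M))}s,\qquad\Pr[U>s]\le\frac{2\phi_U(M)(4+\ln(s/M))}s.
\]
Therefore
\[
\E[Z]=2\int_0^\infty\Pr[Z>2s]\dd s\le2\phi_U(M)+8M\phi_U(M)\int_M^\infty\frac{(4+\ln(s/M))^2}{s^2}\dd s.
\]
The last integral equals $26/M$.
\end{proof}

\subsection{Completing the Proof}

\begin{lemma}\label{lem:eitheror}
There is a constant $c_1$ such that, whenever $\eps\in(0,\frac12)$, $\Lambda\ge3$ and $1\le\sigma\le\frac{\eps^8\Lambda}{c_1\ln\Lambda}$,
\[
\E[\min(W,\Lambda Z)]\ge\min\big((1-2\eps)\cdot\opt,\ \sigma\cdot\E[Z]\big).
\]
\end{lemma}
\begin{proof}
Set
\[
K=\frac{c_0}{\eps^2},\qquad\delta=\frac\eps{2K},\qquad b=\frac{KM}\Lambda,\qquad\Gamma=\frac{4(4+\ln\Lambda)}{\delta^2}.
\]
Then $K\Gamma=O(\eps^{-8}\ln\Lambda)$. We choose $c_1$ so that the hypothesis implies $\Lambda\ge3360\,\sigma K\Gamma$. In particular, $2b\le M$.

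\medskip\noindent\textbf{Case (1):} $\Pr[Z\le b]<\delta$. Whenever $Z>b$, we have $\Lambda Z>KM$. Since $\phi_W(KM)\ge M/2$,
\[
\E[\min(W,\Lambda Z)]\ge\phi_W(KM)-\delta KM=\phi_W(KM)-\frac{\eps M}2\ge(1-\eps)\,\phi_W(KM).
\]
By Theorem~\ref{thm:trunc}, this is at least $(1-2\eps)\opt$.

\medskip\noindent\textbf{Case (2):} $\Pr[Z\le b]\ge\delta$. Take $d$ from Lemma~\ref{lem:fixed}, and let $U=W_{-d}$. Lemma~\ref{lem:growth}(3), applied with $2b$ in place of $b$, gives
\begin{equation}\label{eq:gamma}
\phi_U(M)\le\Gamma\,\phi_U(2b)\le2b\,\Gamma\le M/8.
\end{equation}
Hence $\Pr[U\ge M/2]\le\frac14$. Since $W\le Y_d+U$ and $\Pr[W\ge M]\ge\frac12$, we get $\Pr[Y_d\ge M/2]\ge\frac14$.

We have $W\ge Y_d$, and $W_{-i}\ge Y_d$ for every $i\ne d$. So $\min(W,\Lambda Z)\ge\min(Y_d,\Lambda U)$. Since $Y_d$ and $U$ are independent,
\[
\E[\min(W,\Lambda Z)]\ge\frac\Lambda4\,\phi_U\Big(\frac M{2\Lambda}\Big)\ge\frac\Lambda{16K}\,\phi_U(2b)\ge\frac\Lambda{16K\Gamma}\,\phi_U(M)\ge\frac\Lambda{3360K\Gamma}\,\E[Z]\ge\sigma\,\E[Z].
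\]
The second step uses concavity of $\phi_U$ and $\frac M{2\Lambda}=\frac{2b}{4K}$. The third uses \eqref{eq:gamma}, and the fourth uses Lemma~\ref{lem:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=1/\ell$ and $\Lambda=c_2\tau\ell^{10}$ for a large constant $c_2$. Then
\[
L=\ln(k\Lambda/\eps)=\ln(k\tau)+11\ln\ell+\ln c_2,
\]
and $\ln\Lambda\le L+1\le(12+\ln c_2)\ell$. Let $\sigma=2\tau(L+1)$. The hypothesis of Lemma~\ref{lem:eitheror} holds once $c_2\ge2c_1(12+\ln c_2)^2$. By Lemmas~\ref{lem:pointwise} and~\ref{lem:eitheror},
\[
\fee(\eps,\Lambda)\ge\min\left(\frac{(1-\eps)(1-2\eps)}{L+1}\cdot\opt,\ \tau\cdot\E[Z]\right).
\]
So we may take $\beta=(L+1)(1+O(1/\ell))=\ln(k\tau)+O(\ln\ell)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
Let $b>2\E[Z]$, so that $\Pr[Z\le b]\ge\frac12$. By Lemma~\ref{lem:fixed}, some bidder $d$ has $\Pr[W_{-d}\le2b]\ge\frac1{16}$. Lemma~\ref{lem:growth}(3) then gives
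\[
\Pr[W_{-d}>1000b]\le\frac{32(4+\ln500)}{1000}<\frac12.
\]
Thus every median of $W_{-d}$ is at most $1000b$. Theorem~\ref{thm:trunc}, applied with bidder $d$'s valuation set to zero, gives $\opt_{-d}\le8000c_0b$. It follows that $\min_i\opt_{-i}\le c_3\E[Z]$ with $c_3=16000c_0$.

Now apply Theorem~\ref{thm:main} with $\tau=c_3h$. If the dominance is at most $h$, then $\tau\E[Z]\ge\opt$, so the minimum equals $\opt/\beta$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

The hard instances have deterministic valuations. Such instances are attribute-regular, and they satisfy $\opt=W$ and $\opt_{-i}=W_{-i}$.

Fix any environment and a feasible outcome $x^*$ with $k$ winners. If $k\ge2$, call one winner the \emph{anchor} and the other $r=k-1$ winners \emph{strong}. If $k=1$, the winner is the only strong bidder and $r=1$. In that case the anchor is any other bidder $i$, and we redefine $x_i^*$ to be any nonempty allocation. In both cases $r\ge k/2$.

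For each of these bidders, fix a valuation $a_i$ with $\max_xa_i(x)=a_i(x_i^*)=1$. Given $\eta\in(0,1]$ and $\theta\in[1,H]^r$, strong bidder $i$ has valuation $\theta_ia_i$, the anchor has $\eta a_i$, and all others have valuation zero. Then
\begin{equation}\label{eq:hard}
W\ge\sum_i\theta_i,\qquad Z\ge\eta r,\qquad\frac WZ\le1+\frac{\max_i\theta_i}{\eta r}.
\end{equation}
If the $\theta_i$ are drawn independently from the equal-revenue distribution on $[1,H]$, every truthful mechanism satisfies
\begin{equation}\label{eq:avg}
\E_\theta[\text{revenue on instance }\theta]\le r+\eta.
\end{equation}

\begin{theorem}\label{thm:lower}
Fix any environment and $h\ge2$ with $\rho=\ln(kh)\ge3$. If a truthful prior-independent mechanism earns $\opt/\beta$ on every deterministic instance of dominance at most $h$, then
\[
\beta\ge\rho-\ln\rho-2.
\]
The same conclusion holds if $\beta\ge1$ and the mechanism earns $\min(\opt/\beta,\ h\cdot\E[Z])$ on every deterministic instance.
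\end{theorem}
\begin{proof}
The second hypothesis implies the first. Take $\eta=\min(1,r/\rho)$ and $H=(h-1)\eta r$. Then $H\ge e^\rho/(4\rho)\ge1$. By \eqref{eq:hard}, every instance has dominance at most $h$. So \eqref{eq:avg} gives $\beta(r+\eta)\ge r(1+\ln H)$. Since $\eta/r\le1/\rho$,
\[
\beta\ge\frac{\rho-\ln\rho+1-\ln4}{1+1/\rho}\ge\rho-\ln\rho-2.\qedhere
\]
\end{proof}

With $\vcg$ in place of $\E[Z]$, no lower bound can hold in all environments, because VCG may always earn zero. The bound does hold for identical items. This answers the question of \cite{GMWW22} about a constant loss in the negative.

\begin{theorem}\label{thm:lowervcg}
Consider $k$ identical items and at least $k+1$ unit-demand bidders. Let $\tau\ge2$, $\rho=\ln(k\tau)\ge12$ and $\beta=\rho-\ln\rho-2$. No truthful prior-independent mechanism earns $\min(\opt/\beta,\ \tau\cdot\vcg)$ on every deterministic instance.
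\end{theorem}
\begin{proof}
Use $r=k$ strong bidders and one further bidder as the anchor. Inequality \eqref{eq:avg} still holds. Take $\eta=\min(1,k/\rho)$ and $H=\tau\eta k$. Then $\tau\cdot\vcg=H$ on every instance, $H\ge2k$, and $e^\rho/\rho\le H\le e^\rho$.

Let $S=\sum_i\theta_i$. Its variance is at most $2kH$. Since $\rho\ge12$, its mean satisfies
\[
\E[S]=k(1+\ln H)\le k(1+\rho)\le2k(\beta-1)\le(\beta-1)H.
\]
Using $(y-H)^+\le y^2/(4H)$ with $y=S-\E[S]$, we get $\E[(S-\beta H)^+]\le k/2$. The claimed guarantee and \eqref{eq:avg} would give
\[
\beta(k+\eta)\ge\E[\min(S,\beta H)]\ge k\big(\rho-\ln\rho+\tfrac12\big).
\]
But $\beta(k+\eta)\le k(\beta+1)=k(\rho-\ln\rho-1)$, a contradiction.
\end{proof}

\section{Characterizing the Achievable Guarantees}\label{sec:rank}

Let $\beta:[2,\infty)\to(0,\infty)$ be nondecreasing. A mechanism \emph{achieves} $\beta$ if, for every $h\ge2$, it earns at least $\opt/\beta(h)$ on every attribute-regular prior of dominance at most $h$. Define
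\[
I(\beta)=\frac{\ln(2k)}{\beta(2)}+\int_2^\infty\frac{\dd h}{h\,\beta(h)}.
\]

\begin{theorem}\label{thm:rank}
The following hold in every environment.
\begin{enumerate}
\item If a truthful prior-independent mechanism achieves $\beta$, then $I(\beta)=O(1)$.
\item If $I(\beta)$ is finite, then a mixture of the mechanisms $\fee(\eps,\Lambda)$ achieves $O(I(\beta))\cdot\beta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For Statement 1, use the instances of \eqref{eq:hard} with $\eta=1$. With $H=r$, they all have dominance at most $2$. So \eqref{eq:avg} gives $\beta(2)\ge(1+\ln r)/2=\Omega(\ln(2k))$.

Now let $H>2r$. The revenue is nonnegative on each instance, because each has finite dominance. Suppose one strong bidder has $\theta_i=s\in(2r,H)$ and all the others have values at most $2r$. Then the dominance is at most $2s/r$, and the revenue is at least $s/\beta(2s/r)$. These events are disjoint for different $i$. The condition on the others has probability $(1-\frac1{2r})^{r-1}\ge\frac12$, and $\theta_i$ has density $1/s^2$. By \eqref{eq:avg},
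\[
r+1\ge\frac r2\int_{2r}^H\frac{\dd s}{s\,\beta(2s/r)}=\frac r2\int_4^{2H/r}\frac{\dd h}{h\,\beta(h)}.
\]
Letting $H\to\infty$ bounds the integral over $[4,\infty)$ by $4$. The integral over $[2,4]$ is at most $(\ln2)/\beta(2)=O(1)$.

For Statement 2, let $h_{-1}=2$ and $h_j=(2k)^{2^j}$ for $j\ge0$. The mechanism of Corollary~\ref{cor:dom} for $h_j$ has ratio $O(2^j\ln(2k))$. Run it with probability
\[
\pi_j=\frac{2^j\ln(2k)}{4I(\beta)\,\beta(h_{j-1})}.
\]
We have $4I(\beta)(\pi_0+\pi_1)\le3\ln(2k)/\beta(2)$. For $j\ge2$, monotonicity of $\beta$ gives
\[
I(\beta)\,\pi_j=\frac{\ln(h_{j-1}/h_{j-2})}{\beta(h_{j-1})}\le\int_{h_{j-2}}^{h_{j-1}}\frac{\dd h}{h\,\beta(h)}.
\]
So $\sum_j\pi_j\le1$, and we add any remaining probability to $\pi_0$. If $h_{j-1}\le h\le h_j$, the $j$-th mechanism alone contributes
\[
\frac{\pi_j\cdot\opt}{O(2^j\ln(2k))}\ge\frac{\opt}{O(I(\beta))\cdot\beta(h)}.\qedhere
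\]
\end{proof}

Thus any guarantee of this form achieved by a truthful mechanism is also achieved, up to a constant, by VCG with a random entry fee. For example, one mechanism with no parameter other than $k$ achieves $O\big(\ln(2k)+\ln h\cdot(\ln\ln(8h))^2\big)$. No truthful mechanism achieves this bound without the square.

\section{Replacing VCG by an Approximation}\label{sec:blackbox}

\begin{theorem}\label{thm:blackbox}
Let $\mathcal A$ be a universally truthful mechanism with nonnegative payments whose expected welfare is at least $W/\gamma$ on every profile from some class of valuations. For every $\tau\ge1$, there is a universally truthful prior-independent mechanism that earns at least
\[
\min\left(\frac{\opt}{O(\gamma\ln(2\gamma k\tau))},\ \tau\cdot\E[Z]\right)
\]
on every attribute-regular prior supported on this class. It runs $\mathcal A$ once, and otherwise uses only the numbers $Y_i$ and each bidder's value for the allocation chosen by $\mathcal A$.
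\end{theorem}
\begin{proof}
Let $\Lambda=c_4(\gamma k\tau)^2$ for a large constant $c_4$. For each outcome of the random choices of $\mathcal A$, use the entry-fee mechanism with scales $R_i=\max_{i'\ne i}Y_{i'}$ and range $[\frac1{2\gamma k},k\Lambda]$. Here $L=\ln(2\gamma k^2\Lambda)$.

Fix a profile, and let $y$ be the second largest of the $Y_i$. Then $y\le R_i\le W$ for all $i$, and $Z\le ky$. We bound the expectation of the sum in Lemma~\ref{lem:fee}.

\medskip\noindent\textbf{Case (1):} $W\le k\Lambda y$. Then $w_i\le k\Lambda R_i$ for all $i$, so the sum is at least $\sum_iw_i-W/(2\gamma)$. Its expectation is at least $W/(2\gamma)$.

\medskip\noindent\textbf{Case (2):} $W>k\Lambda y$. Let $d$ have the largest $Y_d$, so that $R_d=y$. The other bidders receive total value at most $ky\le W/\Lambda$, so $\E[w_d]\ge W/(2\gamma)$. Since $w_d\le W$, we have $\min(w_d,k\Lambda y)\ge w_d\cdot k\Lambda y/W$. The term of bidder $d$ therefore has expectation at least
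\[
\frac{k\Lambda y}{2\gamma}-\frac y{2\gamma k}\ge\frac{k\Lambda y}{4\gamma}\ge\frac{\Lambda Z}{4\gamma}.
\]

In both cases the expected revenue on the profile is at least $\min(W,\Lambda Z)/(4\gamma(L+1))$. The theorem follows from Lemma~\ref{lem:eitheror} with $\eps=\frac14$ and $\sigma=4\gamma\tau(L+1)$, whose hypothesis holds when $c_4$ is large enough.
\end{proof}

For subadditive bidders and $m$ items, \cite{AKS21} give a universally truthful mechanism with $\gamma=O((\log\log m)^3)$ that uses polynomially many demand queries. For XOS bidders, \cite{RS26} obtain $\gamma=O(\log\log m)$. Theorem~\ref{thm:blackbox} turns these into revenue guarantees with two more value queries per bidder.

\section{Conclusions}

For attribute-regular priors in downward-closed environments, the cost of truthful prior independence is determined to leading order by two numbers: how many bidders can win, and how much of the optimal revenue depends on one bidder. VCG with a random entry fee attains this cost.

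Two questions remain. First, the loss of $\ln k$ comes from instances whose winners have values on many different scales. Is a constant ratio possible in every symmetric environment when attribute-regular bidders are identically distributed? Second, can a mechanism with polynomially many demand queries reach the ratio $O(\ln(2k\tau))$ for subadditive bidders, without the factor $\gamma$ of Theorem~\ref{thm:blackbox}?

\end{document}
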